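# TRUNCATED IMPORTANCE SAMPLING WITH A BRANCHING CORRECTION FOR RARE EVENTS OF HEAVY-TAILED RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the conditional probabilities of an $n$-step event of probability $\alpha$ have computable upper bounds whose means are at most $\kappa\alpha$. Using the original one-step transitions and their tilts by these bounds, we construct an unbiased estimator whose relative variance, normalized by expected work, is at most $16\kappa\Lambda(\delta)$. Here $\delta\le1$ is the total variation error of an optional approximation to the law given the event, and $\Lambda(\delta)\le\delta\min\{n+1,\log(e/\alpha)\}$ is determined by the number of scales that the conditional probabilities visit. This improves the bound of order $n\kappa^6$ that Chan, Deng and Lai obtained under a stronger, two-sided hypothesis. For small error tolerances and a given bound on the number of scales, we prove a matching lower bound for black-box procedures. For walks with finite-variance martingale increments and regularly varying (index above 2), log-normal or Weibull tails, the estimator is strongly efficient in the large-jump range, and its relative error vanishes there if $\delta\to0$.

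*Keywords:* Branching; heavy-tailed distributions; sequential Monte Carlo; strong efficiency; vanishing relative error

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60G50, 60G42

## 1. Introduction

Tail probabilities of heavy-tailed random walks describe overflow in queues and ruin in insurance, and they are a standard test for methods of rare-event simulation. Let $A$ be an event determined by a random sequence $Y_1,\dots,Y_n$, and let $\alpha=P(A)>0$. Following Glynn and Whitt [12], we charge an estimator for its expected work. We write $m$ for the expected number of simulated steps divided by $n$, so that $m$ is the number of paths when complete paths are generated. As $\alpha\to0$, an unbiased estimator $\hat\alpha$ is *logarithmically efficient* if $m\operatorname{Var}(\hat\alpha)\le\alpha^{2+o(1)}$ and *strongly efficient* if $m\operatorname{Var}(\hat\alpha)=O(\alpha^2)$. It has *vanishing relative error* if $m\operatorname{Var}(\hat\alpha)=o(\alpha^2)$.

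Tilting each transition by $h_k=P(A\mid Y_1,\dots,Y_k)$ would give zero variance. Blanchet and Glynn [2] and Blanchet and Liu [3] built strongly efficient importance samplers from sharp approximations to $h_k$. Chan, Deng and Lai [8] considered approximations $g_k$ that are correct only up to a factor:

$$h_k\le g_k\le\kappa h_k,\qquad 0\le k\le n.\tag{1.1}$$

Their Theorem 1 shows that sequential importance sampling with resampling (SISR) then gives an unbiased estimator $\hat\alpha_B$ with

$$m\operatorname{Var}(\hat\alpha_B)\le n(\kappa^4+\kappa^6)(1+\kappa^2/m)^{n-2}\alpha^2.\tag{1.2}$$

Thus order $n\kappa^6$ paths suffice. They also showed that order $n$ paths suffice for i.i.d. Weibull and log-normal increments in a large-jump range. The factor $n$ cannot be removed for $\hat\alpha_B$; see Example 4.

In this paper we weaken (1.1) to

$$h_k\le g_k,\qquad Eg_k\le\kappa\alpha,\qquad 0\le k\le n,\tag{1.3}$$

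and construct a different unbiased estimator, for which

$$m\operatorname{Var}(\hat\alpha)\le16\,\kappa\,\Lambda(\delta)\,\alpha^2,\tag{1.4}$$

$$\Lambda(\delta)\le\min\Big\{\delta(n+1),\ \ \delta\log\frac e\alpha,\ \ \frac2\alpha E\max_{0\le k\le n}h_k\Big\}.\tag{1.5}$$

Here $\delta$ is the total variation distance between $P(\cdot\mid A)$ and any law $Q$ that can be simulated and has a known density with respect to $P$. If no such law is supplied, then $\delta=1$.

The first two terms of (1.5) reduce $n\kappa^6$ to order $\kappa\min\{n,\log(e/\alpha)\}$. For heavy tails, two other features matter more. The third term stays bounded when $A$ is typically caused by one large jump, which gives strong efficiency. Moreover, $Q$ need only be close to the conditional law in total variation. Ordinary importance sampling from $Q$ may have infinite variance, or may miss part of $A$ altogether.

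Section 2 describes the estimator and proves (1.4) and (1.5). Section 3 gives a matching lower bound in a black-box model. In Section 4 we prove that $m\operatorname{Var}(\hat\alpha)\le C\delta\log(e/\delta)\alpha^2$ for a class of finite-variance heavy-tailed walks with dependent increments. This covers the Weibull and log-normal walks of [8], in the same range of $n$ and of the threshold. Section 5 contains examples and discusses earlier work, including the ticket rule of Hairer and Weare [14] on which our branching step is based.

## 2. Correcting a truncated importance sampler by branching

Let $\mathbf Y_k=(Y_1,\dots,Y_k)$, $\mathcal F_k=\sigma(\mathbf Y_k)$ and $E_k=E(\cdot\mid\mathcal F_k)$, with $\mathcal F_0$ trivial. Let $p_k(\cdot\mid\mathbf y_{k-1})$ be the conditional density of $Y_k$ with respect to a measure $\nu$. We call a sequence $g_k=g_k(\mathbf Y_k)$ satisfying (1.3) a *guide*. Note that $\alpha\le g_0\le\kappa\alpha$. Put

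$$G_k=\max(g_k,g_0),\qquad w_{k-1}=\frac{E_{k-1}g_k}{G_{k-1}},\qquad q_k(y\mid\mathbf y_{k-1})=\frac{p_k(y\mid\mathbf y_{k-1})\,g_k(\mathbf y_{k-1},y)}{E_{k-1}g_k}.$$

The density $q_k$ is the importance density of [8], and is used only when $w_{k-1}>0$. One unit of work is one draw from $p_k$ or $q_k$, with the evaluation of $g_k$ and $w_k$ at the new path.

Let $Q\ll P$ be a law on complete paths. A draw from $Q$ counts as $n$ units. Write $\rho=dQ/dP$ and

$$\delta=\sup_B|Q(B)-P(B\mid A)|=\tfrac12E|\mathbf I_A/\alpha-\rho|=E(\mathbf I_A/\alpha-\rho)^+.\tag{2.1}$$

We allow $\rho$ to vanish on part of $A$. With $\phi=(1-g_0\rho)^+$, we have

$$\alpha=E_Q[\mathbf I_A\min(1/\rho,g_0)]+E(\mathbf I_A\phi).\tag{2.2}$$

The first term is estimated directly and the second by a branching population. A *particle* at stage $k$ is a pair $(\mathbf y_k,u)$ with a *ticket* $0<u<G_k(\mathbf y_k)$. At stage 0 there is one particle, consisting of the empty path and a ticket uniform on $(0,g_0)$. For $k=1,\dots,n$, every particle $(\mathbf y_{k-1},u)$ performs the following two steps, with all draws independent.

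1. **Continuation at stage $k$.** Draw $y$ from $p_k(\cdot\mid\mathbf y_{k-1})$. Keep the extended path, with the same ticket $u$, if $u<G_k(\mathbf y_{k-1},y)$.
2. **Births at stage $k$.** Make a Poisson number of trials, with mean $w_{k-1}(\mathbf y_{k-1})$. In each trial, draw $y'$ from $q_k(\cdot\mid\mathbf y_{k-1})$ and then $u'$ uniformly from $(0,g_k(\mathbf y_{k-1},y'))$. Keep the extended path, with ticket $u'$, if $u'\ge G_{k-1}(\mathbf y_{k-1})$.

Independently, draw one path from $Q$ and evaluate $U=\mathbf I_A\min(1/\rho,g_0)$ on it. One replication returns

$$W=U+g_0\zeta,\qquad \zeta=\sum_{\text{stage }n}\frac{\mathbf I_A\,\phi}{G_n},\tag{2.3}$$

where the sum is over the particles at stage $n$. The estimator $\hat\alpha$ is the average of a fixed number of independent replications. If no $Q$ is used, set $U=0$, $\phi=1$ and $\delta=1$. In that case $W$ is unchanged when the guide is multiplied by a constant. We write $E^*$ for expectation over the simulation.

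The variance is governed by the following path functional, which depends on neither $g$ nor $Q$. Let $\alpha=z_0<z_1<\dots<z_I$ be the distinct values of $\max(h_k,\alpha)$, $0\le k\le n$. Define the *number of scales* $N$ and the function $\Lambda$ by

$$N=1+\sum_{i=1}^I\Big(1-\frac{z_{i-1}}{z_i}\Big),\qquad \Lambda(\delta)=\inf_{t\ge0}\big\{t\delta+E[(N-t)^+\mid A]\big\}.\tag{2.4}$$

A gradual increase of $h_k$ by a factor $K$ contributes about $\log K$ to $N$, whereas a single jump of any size contributes at most 1. Since $N\ge1$, we have $\Lambda(\delta)\ge\delta$.

To compute moments we follow tickets backwards along a fixed complete path. Let $\lambda_n=1$ and $f_n(u)=\mathbf I_{\{u<G_n\}}/G_n$ for $u>0$. For $k<n$, let

$$\lambda_k=\int_{G_k}^\infty f_{k+1}(u)\,du,\qquad f_k(u)=\mathbf I_{\{u<G_k\}}\Big(f_{k+1}(u)+\frac{\lambda_k}{G_k}\Big).\tag{2.5}$$

Each $f_k$ is a probability density on $(0,G_k)$ and depends on the whole path $\mathbf Y_n$.

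**Lemma 1.** *For $0\le k\le n$ and every nonnegative measurable $\psi$,*

$$g_0E^*\sum_{\text{stage }k}\psi(\mathbf y_k)=E[G_k\psi(\mathbf Y_k)].\tag{2.6}$$

*Moreover,*

$$g_0E^*\zeta^2\le2E\Big[\mathbf I_A\,\phi\sum_{k=0}^n\frac{\lambda_kh_k}{G_k}\Big].\tag{2.7}$$

*Proof.* Let $\xi\ge0$ be a function of $\mathbf Y_n$, and consider the sum of $\xi/G_n$ over the stage $n$ descendants of a particle $(\mathbf y_k,u)$. Denote its first and second moments by $v_k(u)$ and $e_k(u)$, suppressing $\mathbf y_k$. Set both to zero for $u\ge G_k$. Then $v_n=\xi f_n$ and $e_n=v_n^2$.

Since $G_k\ge g_0$, the retained births of a stage $k$ particle form a Poisson process with intensity

$$G_k^{-1}\mathbf I_{\{G_k\le u'<G_{k+1}\}}\,p_{k+1}(y'\mid\mathbf y_k)\,d\nu(y')\,du'.$$

Their total contribution is therefore compound Poisson. Its mean is $a_k:=G_k^{-1}E_k\int_{G_k}^\infty v_{k+1}$ and its variance is $G_k^{-1}E_k\int_{G_k}^\infty e_{k+1}$. Neither depends on $u$. The contribution of the continuation is independent of the births. Hence, for $u<G_k$,

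$$v_k(u)=E_kv_{k+1}(u)+a_k,\tag{2.8}$$

$$e_k(u)\le E_ke_{k+1}(u)+G_k^{-1}E_k\int_{G_k}^\infty e_{k+1}+2a_kv_k(u),\tag{2.9}$$

where (2.9) uses $2a_kE_kv_{k+1}(u)+a_k^2\le2a_kv_k(u)$.

Integrating (2.8) over $(0,G_k)$ gives $\int v_k=E_k\int v_{k+1}$, so $\int v_k=E_k\xi$. The initial ticket is uniform on $(0,g_0)$, so the choice $\xi=G_n\psi$ proves (2.6) at stage $n$. The same argument applies to the procedure stopped at any earlier stage.

Now take $\xi=\mathbf I_A\phi$, so that $\int v_k\le h_k$. Integrating (2.9) gives

$$\int e_k\le E_k\int e_{k+1}+2a_kh_k.$$

With $a_n=\xi/G_n$ we also have $\int e_n=\xi^2/G_n\le a_nh_n$. It follows that

$$g_0E^*\zeta^2=\int e_0\le2\sum_{k=0}^nE(a_kh_k).$$

Finally, backward induction in (2.5) and (2.8) shows that $v_k(u)=E_k[\xi f_k(u)]$ and $a_k=E_k(\xi\lambda_k)/G_k$. Substituting this expression for $a_k$ proves (2.7). ∎

**Theorem 1.** *Assume (1.3). Then $E^*W=\alpha$, the expected work of one replication is at most $4n\kappa\alpha/g_0$, and*

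$$\operatorname{Var}(W)\le4g_0\alpha\Lambda(\delta).$$

*Consequently $\hat\alpha$ is unbiased and satisfies (1.4), and $\Lambda$ satisfies (1.5). Along any sequence of problems with $\alpha\to0$ and $\kappa$ bounded, the estimator*

*(a) is logarithmically efficient;*

*(b) is strongly efficient if $E\max_kh_k=O(\alpha)$;*

*(c) has vanishing relative error if $\delta\to0$ and $N$ is uniformly integrable under the laws $P(\cdot\mid A)$.*

*Proof.* By (2.6), $g_0E^*\zeta=E(\mathbf I_A\phi)$. Hence $W$ is unbiased by (2.2).

Apply (2.6) at stage $k-1$ with $\psi=1+w_{k-1}$. The expected number of draws at stage $k$ is

$$(EG_{k-1}+Eg_k)/g_0\le1+2\kappa\alpha/g_0.$$

Including the path from $Q$, the expected work is at most $2n+2n\kappa\alpha/g_0\le4n\kappa\alpha/g_0$.

Both $U$ and $\alpha$ lie in $[0,g_0]$, and truncation at $g_0$ does not increase the distance to $\alpha$. By (2.1),

$$\operatorname{Var}(U)\le g_0E_Q|U-\alpha|\le g_0E_Q|\mathbf I_A/\rho-\alpha|\le g_0E|\mathbf I_A-\alpha\rho|=2g_0\alpha\delta.$$

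Since $g_0\ge\alpha$, (2.1) also gives $E(\phi\mid A)\le E[(1-\alpha\rho)^+\mid A]=\delta$. For every $t\ge0$ we have $\phi N\le t\phi+(N-t)^+$, and so $E(\phi N\mid A)\le\Lambda(\delta)$. By (2.7) and Lemma 2 below,

$$\operatorname{Var}(g_0\zeta)\le2g_0\alpha E(\phi N\mid A)\le2g_0\alpha\Lambda(\delta).$$

These two variance bounds also hold when no $Q$ is used. As $U$ and $\zeta$ are independent and $\delta\le\Lambda(\delta)$, we get the bound on $\operatorname{Var}(W)$. Multiplying it by the work bound and dividing by $n$ gives (1.4).

Lemma 3 below gives (1.5): take $t$ in (2.4) to be either an upper bound on $N$ or 0. This proves (a) and (b). For (c), let $\delta\to0$ with $t$ fixed in (2.4), and then let $t\to\infty$. ∎

**Lemma 2.** *On every path on which $h_k\le g_k$ for all $k$, we have $\sum_{k=0}^n\lambda_kh_k/G_k\le N$.*

*Proof.* Fix $x>0$, and put $F_k=\int_0^xf_k$ and $F_{n+1}=0$. If $G_k\ge x$, then $F_k-F_{k+1}=x\lambda_k/G_k$ by (2.5). If $G_k<x$, then $F_k=1\ge F_{k+1}$. Summing over $k$ and using $F_0\le1$ gives

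$$\sum_{k:\,G_k\ge x}\frac{\lambda_k}{G_k}\le\frac1x.\tag{2.10}$$

Put $z_{-1}=0$. The number $\max(h_k,\alpha)$ is one of the $z_i$ and is at most $G_k$. Therefore

$$h_k\le\sum_{i=0}^I(z_i-z_{i-1})\mathbf I_{\{G_k\ge z_i\}}.$$

Multiply by $\lambda_k/G_k$, sum over $k$, and apply (2.10) with $x=z_i$. The result is at most $\sum_{i=0}^I(z_i-z_{i-1})/z_i=N$. ∎

**Lemma 3.** *Let $h^*=\max_kh_k$. Then $N\le\min\{n+1,\log(e/\alpha)\}$ and*

$$Eh^*\le E(\mathbf I_AN)\le2Eh^*.$$

*Proof.* The first claim follows from $I\le n$, $z_I\le1$ and $1-z_{i-1}/z_i\le\log(z_i/z_{i-1})$.

For $\alpha<x\le h^*$, let $z(x)=\min\{h_k:h_k\ge x\}$, so that $N=1+\int_\alpha^{h^*}dx/z(x)$. Fix $x>\alpha$ and let $T=\inf\{k:h_k\ge x\}$. On $\{T\le n\}$,

$$\frac1{z(x)}=\frac1{h_T}+\int_x^{h_T}\mathbf I_{\{z(x)\le y\}}\frac{dy}{y^2}.$$

If $z(x)\le y<h_T$, then $h_k\le y$ for some $k>T$. Stopping at the first such $k$ gives $P(A,\,z(x)\le y\mid\mathcal F_T)\le y$. Hence, on $\{T\le n\}$,

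$$1\le E[\mathbf I_A/z(x)\mid\mathcal F_T]\le1+\log(h_T/x)\le1+\log(h^*/x).$$

Take expectations and integrate over $x>\alpha$. The lower bound gives $E(\mathbf I_AN)\ge\alpha+E(h^*-\alpha)$. The upper bound gives

$$E(\mathbf I_AN)\le\alpha+E\int_\alpha^{h^*}\Big(1+\log\frac{h^*}x\Big)dx\le E\int_0^{h^*}\Big(1+\log\frac{h^*}x\Big)dx=2Eh^*.\qquad∎$$

The number of replications needed for a given accuracy involves the unknown ratio $g_0/\alpha$. A pilot run can choose it at the cost of a constant factor.

**Corollary 1.** *Assume (1.3). Given $\bar\Lambda\ge\Lambda(\delta)$ with $\bar\Lambda>0$, and $0<\epsilon\le1$, one can compute an unbiased estimate of $\alpha$ with variance at most $\epsilon\alpha^2$ and expected work at most $16n\kappa(1+12\bar\Lambda/\epsilon)$. The value of $\kappa$ is not needed.*

*Proof.* Let $t=8\bar\Lambda/\epsilon$. Let $T$ be the number of replications needed for their sum to exceed $tg_0$, and let $T'$ be an independent copy. Return the average of $J=T+T'$ fresh replications, which is unbiased.

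Put $x_0=tg_0/\alpha$. Markov's inequality gives $P(T\le x)\le x/x_0$, so $P(J\le x)\le\min\{1,(x/x_0)^2\}$. Thus

$$E^*(1/J)=\int_0^\infty P(J\le x)x^{-2}dx\le2/x_0,$$

and the variance is at most $8g_0\alpha\bar\Lambda/x_0=\epsilon\alpha^2$.

Lorden's inequality [17] bounds the expected overshoot of a sum of i.i.d. copies of $W\ge0$ over any level by $E^*W^2/E^*W$, which is at most $\alpha+4g_0\bar\Lambda$. By Wald's identity, $\alpha E^*T\le g_0(t+1+4\bar\Lambda)$. By the same identity, the total expected work is $4E^*T$ times that of one replication. Theorem 1 now gives the stated bound. ∎

## 3. A lower bound for black-box procedures

A *black-box procedure* keeps a list of paths, initially containing only the empty path. At unit cost it may extend any listed path by a draw from $p_k$ or $q_k$ and add the result to the list. It may also draw complete paths from $Q$. For each listed path it observes $g_k$ and $E_kg_{k+1}$, and for complete paths it observes $g_n$, $\mathbf I_A$ and $\rho$. It has no other access to the paths or to their law. It may be randomized, adaptive and biased, and it must stop almost surely.

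The SISR procedure behind (1.2) and the procedure of Corollary 1 are both of this kind. If $N\le H$, then $\Lambda(\delta)\le\delta H$, and Corollary 1 uses $O(n\kappa\delta H/\epsilon)$ work in the range of the next theorem.

**Theorem 2.** *Let $4\le H\le n+1$, $\kappa\ge5$, $0<\delta\le1$ and $0<\epsilon\le(\delta/48)^2$. There are two problems, each satisfying (1.3), $N\le H$ and $\sup_B|Q(B)-P(B\mid A)|\le\delta$, with the following property. Every black-box procedure whose mean squared error is at most $\epsilon\alpha^2$ on both has expected work at least*

$$10^{-6}\,n\kappa\delta H/\epsilon$$

*on one of them. If $\delta=1$, both problems also satisfy (1.1).*

*Proof.* Set

$$L=\lfloor H/2\rfloor-1,\qquad \ell=\lfloor(n-1)/L\rfloor,\qquad K=\frac{\kappa-1}{2\delta},\qquad \omega=\frac{48\sqrt\epsilon}\delta.$$

Then $L\ge H/6$, $\ell\ge2$, $\ell-1\ge n/(3L)$, $K\ge2$ and $\omega\le1$. Let $\theta_0=1/(2K)$ and $\theta_1=\theta_0(1+\omega/L)$. For $i=0,1$, let $s_i=\theta_i+(1-\theta_i)/K$ and $\beta_i=s_i^L$. Since

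$$\frac{s_1}{s_0}=1+\frac\omega L\cdot\frac{K-1}{3K-1},$$

we have

$$1+\omega/5\le\beta_1/\beta_0\le e^{1/3}<2.\tag{3.1}$$

Define $a\in(0,1)$ by $a=(1-a)\beta_1/\delta$.

In problem $i$, the first step leads with probability $a$ to a *safe* branch, on which $A$ is certain. Otherwise the path must survive $L$ successive blocks of $\ell$ steps for $A$ to occur. The first step of a block draws a type, which is good with probability $\theta_i$ and bad otherwise. At the last step of the block, a good path survives, and a bad path survives with probability $1/K$. All other steps are idle. Thus

$$\alpha_i=(1-a)(\beta_1/\delta+\beta_i).$$

Along any path $h_k$ takes at most $2L+2$ values, so $N\le H$. Let $Q$ be the law conditioned on the safe branch. Its density is the same in both problems, and its distance from $P(\cdot\mid A)$ is $(1-a)\beta_i/\alpha_i\le\delta$.

Both problems use the same guide. Put $g_0=\alpha_1$, $g_k=1$ on the safe branch, and $g_k=0$ on paths that have failed. On the remaining paths put $g_k=s_1^{L-j}$, where $j$ is the number of types drawn so far. By (3.1), $h_k\le g_k\le2Kh_k$, which gives (1.1) when $\delta=1$. For every $\delta$, we have $g_0\le2\alpha_i$ and, for $k\ge1$,

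$$Eg_k\le a+2K(1-a)\beta_i\le(1+2K\delta)a\le\kappa\alpha_i.$$

Hence (1.3) holds.

By (3.1), $\beta_1-\beta_0\ge\omega\beta_1/6$, and so $\alpha_1-\alpha_0\ge\omega\delta\alpha_1/12=4\sqrt\epsilon\,\alpha_1$. Compare the output of the procedure with $(\alpha_0+\alpha_1)/2$. By Chebyshev's inequality, this identifies $i$ with both error probabilities at most $1/4$.

At a step that draws a type, $q_k=p_k$. The type has no effect on the observations until some descendant has completed $\ell-1$ steps of that block. At that moment $E_kg_{k+1}$ discloses it. We may therefore postpone drawing each type until it is disclosed. The disclosed types are then i.i.d. Bernoulli$(\theta_i)$, and all other randomness has the same law in both problems. If $T$ types are disclosed, the work is at least $(\ell-1)T$, because distinct types need disjoint sets of $\ell-1$ draws.

We have obtained a randomized sequential test between two Bernoulli laws. Write $\operatorname{kl}$ for their relative entropy. Wald's lower bound [22] for such a test, with both errors at most $1/4$, states that in problem 1

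$$E^*T\cdot\operatorname{kl}(\theta_1,\theta_0)\ge\operatorname{kl}(3/4,1/4)>1/2.$$

Also $\operatorname{kl}(\theta_1,\theta_0)\le(\theta_1-\theta_0)^2/[\theta_0(1-\theta_0)]\le\omega^2/(KL^2)$. The expected work in problem 1 is therefore at least

$$\frac n{3L}\cdot\frac{KL^2}{2\omega^2}=\frac{n(\kappa-1)\delta L}{12\cdot48^2\,\epsilon}\ge10^{-6}\,\frac{n\kappa\delta H}\epsilon.\qquad∎$$

## 4. Efficiency for heavy-tailed random walks

Let $X_k$ be $\mathcal F_k$-measurable, and let $S_k=X_1+\dots+X_k$, $S_0=0$ and $M_k=\max_{0\le j\le k}S_j$. Throughout this section we assume that

$$E_{k-1}X_k=0,\qquad E_{k-1}X_k^2\le\sigma^2,\tag{4.1}$$

$$c_1V(x)\le P(X_k>x\mid\mathcal F_{k-1})\le c_2V(x)\quad(x\ge1),\qquad V(x)=x^{-2}e^{-R(x)}.\tag{4.2}$$

Here $c_1,c_2>0$, and $R:(0,\infty)\to[1,\infty)$ satisfies the following condition for some $0<\gamma<1$ and $\tau>0$:

(R) $R(x)$ is nondecreasing, $R(x)/x^\gamma$ is nonincreasing, and $R(x)\ge\tau\log x$.

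After enlarging $c_2$, the upper bound in (4.2) holds for all $x>0$. The letter $C$ denotes constants that depend only on these data and on the fixed numbers $a$ and $d$ below.

### 4.1. A guide from a uniform tail bound

The following bound is of a kind that is classical for i.i.d. sums; see [5, 11]. We adapt the usual truncation argument to dependent increments.

**Lemma 4.** *For every $a>0$ there is a constant $C_a$ such that, for all $n\ge1$ and $x>0$,*

$$P(M_n\ge x)\le C_a\big(e^{-ax/\sqrt n}+nV(x)\big).$$

*Proof.* Let $y>0$ and $0<t\le R(y)/y$, so that $tz\le R(z)$ for $0<z\le y$. Use $e^v\le1+v+v^2$ for $v\le1$, and integrate by parts on $(1/t,y]$. This gives

$$E_{k-1}\big(e^{tX_k}\mathbf I_{\{X_k\le y\}}\big)\le1+\sigma^2t^2+ec_2t^2+c_2t\int_{1/t}^\infty\frac{dz}{z^2}\le e^{C_0t^2},\tag{4.3}$$

where $C_0=\sigma^2+4c_2$.

Let $T=\inf\{k:S_k\ge x\}$, and on $\{T\le n\}$ let $X^*=\max_{k\le T}X_k$. For $0<z<y$ we claim that

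$$P(T\le n,\ X^*\le y)\le e^{-tx+C_0nt^2},\tag{4.4}$$

$$P(T\le n,\ z<X^*\le y)\le c_2nV(z)\,e^{-t(x-y)+C_0nt^2}.\tag{4.5}$$

Put $\chi_i=e^{tX_i}\mathbf I_{\{X_i\le y\}}$ for $i\le T$, and $\chi_i=1$ for $i>T$. On the event in (4.4), $\prod_{i\le n}\chi_i\ge e^{tx}$. On the event in (4.5), some $k\le n$ has $X_k>z$ and $\prod_{i\ne k}\chi_i\ge e^{t(x-y)}$. Both bounds follow from Markov's inequality and successive conditioning, using (4.2) and (4.3). We also have $P(T\le n,X^*>x)\le c_2nV(x)$.

If $R(x)/x\ge a/\sqrt n$, the lemma follows from (4.4) with $y=x$ and $t=a/\sqrt n$. Otherwise let $j^*=\lceil2R(x)/\tau\rceil$, and for $0\le j\le j^*$ put

$$t_j=\frac{R(x)+j}x,\qquad y_j=x\Big(1+\frac j{R(x)}\Big)^{-1/(1-\gamma)}.$$

By (R), $t_j\le R(y_j)/y_j$. Since $j/R(x)\le1+2/\tau$, we have $nt_j^2\le C$, $y_j\ge x/C$ and $t_j(y_j-y_{j+1})\le C$. Moreover $R(y_{j+1})\ge t_jy_{j+1}$. Hence (4.5) gives, for $j<j^*$,

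$$P(T\le n,\ y_{j+1}<X^*\le y_j)\le Cnx^{-2}e^{-t_jx}=CnV(x)e^{-j}.$$

By (4.4), $P(T\le n,X^*\le y_{j^*})\le Ce^{-R(x)-j^*}\le CV(x)$. Summing these bounds completes the proof. ∎

Fix $a>0$ and $d\ge0$. We consider thresholds $b\ge1$, horizons $n$ and events $A\in\mathcal F_n$ such that

$$nR(b)^2\le a^2b^2,\qquad\{S_n\ge b+d\}\subset A\subset\{M_n\ge b\}.\tag{4.6}$$

Both $\{S_n\ge b\}$ and $\{M_n\ge b\}$ are allowed. Let $a'=(2+4/\tau)a$. Put $u(x)=1$ for $x\le0$, and define

$$u(x)=\min\big\{1,\ C_{a'}\big(e^{-a'x/\sqrt n}+nV(x)\big)\big\}\quad(x>0),\qquad g_k=u(b-M_k).\tag{4.7}$$

### 4.2. Strong efficiency and vanishing relative error

**Theorem 3.** *Assume (4.1), (4.2), (R) and (4.6). Then (4.7) is a guide with $\kappa\le C$, and $P(N>t\mid A)\le Ce^{-t/C}$ for all $t\ge0$. Consequently, for every choice of $Q$,*

$$m\operatorname{Var}(\hat\alpha)\le C\,\delta\log(e/\delta)\,\alpha^2.\tag{4.8}$$

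*In particular, $\hat\alpha$ is strongly efficient, uniformly over (4.6), even if no $Q$ is used.*

*Proof.* The function $u$ is nonincreasing, so $g_k$ is nondecreasing in $k$. If $M_k\ge b$, then $g_k=1$. If $M_k<b$, Lemma 4 applied conditionally on $\mathcal F_k$ gives $h_k\le u(b-S_k)\le g_k$.

Put $s=R(b)/b\le a/\sqrt n$. We first bound $\alpha$ from below. For $r>0$ let

$$B_k=\Big\{\max_{j<k}|S_j|\le r,\ \max_{k\le j\le n}|S_j-S_k|\le r\Big\},\qquad D_k=B_k\cap\{X_k>b+d+2r\}.\tag{4.9}$$

The events $D_k$ are contained in $A$. They are disjoint, because $|X_j|\le2r$ on $B_k$ for $j\ne k$. Take $r=2\sigma\sqrt n$. Kolmogorov's maximal inequality, applied before and after time $k$, gives $P(D_k)\ge(3/4)^2c_1V(b+d+2r)$. Since $b+d+2r\le Cb$ and $R(b+d+2r)\le R(b)+s(d+2r)\le R(b)+C$, we get

$$nV(b)\le C\alpha.\tag{4.10}$$

Next let $\beta=2^{1-\gamma}\in(1,2)$. We claim that

$$u(x)\le Ce^{-\beta sx},\qquad u(b-x)\le CnV(b)e^{sx}\qquad(0\le x\le b/2).\tag{4.11}$$

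The first bound is trivial for $x\le\sqrt n$. For $x>\sqrt n$ it follows from $nV(x)\le e^{-R(x)}$, $R(x)\ge\beta sx$ and $a'/\sqrt n\ge2s$. For the second, $R(b-x)\ge s(b-x)$ gives $V(b-x)\le4V(b)e^{sx}$, while

$$e^{-a'(b-x)/\sqrt n}\le e^{-(1+2/\tau)R(b)}\le V(b).$$

Since $P(M_n\ge x)\le u(x)$, the first bound in (4.11) and integration by parts give

$$E\big[e^{s\min(M_n,b/2)};\,M_n\ge y\big]\le Ce^{-(\beta-1)sy}\qquad(0\le y\le b/2).\tag{4.12}$$

Choose $\eta>0$ with $\beta':=(1-\eta)\beta>1$. On $\{M_n\ge b/2\}$ we have $g_n^{1-\eta}\le Ce^{-\beta's(b-M_n)^+}$. The second bound in (4.11) then yields

$$E\big[g_n^{1-\eta};\,M_n\ge b/2\big]\le C\int_0^\infty se^{-\beta'sx}P\{M_n\ge\max(b-x,b/2)\}\,dx\le CnV(b).\tag{4.13}$$

By (4.11) and (4.12) with $y=0$, also $E(g_n;M_n<b/2)\le CnV(b)$. Together with (4.10) and (4.13), this gives $Eg_k\le Eg_n\le C\alpha$. Thus $\kappa\le C$.

To bound $N$, let $T=\inf\{k:S_k\ge b/2\}$. On $A$ we have $1\le T\le n$, and we put $h_*=\min_{T\le k\le n}h_k$. The values $z_i$ in (2.4) lie in $[\alpha,g_{T-1}]\cup[h_*,1]$. At most one index $i$ has $z_{i-1}\le g_{T-1}<z_i$. Bounding that term by 1 and the others by $\log(z_i/z_{i-1})$, we find that on $A$

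$$N\le2+\log\frac{g_{T-1}}\alpha+\log\frac1{h_*}\le C+sM_{T-1}+\log\frac1{h_*}.\tag{4.14}$$

The last step uses (4.10) and (4.11).

Let $t>0$. If $sM_{T-1}\ge t$, the walk first reaches the level $t/s$ at a time before $T$. Conditioning at that time and using (4.11) and (4.12), we get

$$P(A,\ sM_{T-1}\ge t)\le CnV(b)e^{-(\beta-1)t}.\tag{4.15}$$

Optional stopping gives, on $\{T\le n\}$,

$$P(A,\ h_*\le e^{-t}\mid\mathcal F_T)\le\min(e^{-t},h_T)\le e^{-\eta t}g_T^{1-\eta}.$$

As $g_T\le g_n$, (4.13) implies that $P(A,h_*\le e^{-t})\le CnV(b)e^{-\eta t}$. With (4.10), (4.14) and (4.15), this proves the exponential tail of $N$. Taking $t=C\log(1/\delta)$ in (2.4) gives $\Lambda(\delta)\le C\delta\log(e/\delta)$, and (4.8) follows from Theorem 1. ∎

To obtain vanishing relative error it now suffices to find $Q$ with $\delta\to0$. Let

$$\mu(x)=\sum_{k=1}^nP(X_k>x),\qquad\rho=\frac{\#\{k\le n:X_k>b\}}{\mu(b)}.\tag{4.16}$$

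Under this $Q$, an index $k$ is chosen with probability $P(X_k>b)/\mu(b)$, and the path is drawn from $P(\cdot\mid X_k>b)$. For i.i.d. increments this is the large-jump sampler (3.17) of [8].

**Corollary 2.** *Under the assumptions of Theorem 3, let $b\to\infty$ with $n=o(b^2/R(b)^2)$. Suppose that $\mu(b+z)\sim\mu(b)$ whenever $z=o(b/R(b))$. Then, with $Q$ given by (4.16), $\hat\alpha$ has vanishing relative error.*

*Proof.* By (4.8) it suffices to show that $\delta\to0$. Keep the notation of the last proof, but now choose $r$ in (4.9) so that $\sqrt n=o(r)$ and $r=o(1/s)$. By (4.2) and Kolmogorov's inequality,

$$P(X_k>z,\ B_k^c)\le2c_2V(z)\,n\sigma^2/r^2=o(V(z)),\tag{4.17}$$

uniformly in $k$ and $z>0$.

Fix $t>0$. On $\{T\le n,\ S_T\le b-t/s\}$, (4.11) gives $g_T\le Ce^{-\beta t}$. Hence, by (4.13),

$$P(A,\ S_T\le b-t/s)\le CnV(b)e^{-\eta\beta t}.$$

On the part of $A$ outside this event and the event in (4.15), we have $X_T>b-2t/s$. For large $b$, $V(b-2t/s)\le4e^{2t}V(b)$. Also, $A\cap B_k$ implies $X_k>b-3r$. By (4.17),

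$$\alpha\le CnV(b)e^{-t/C}+o(nV(b))+\mu(b-3r).$$

Since $\mu(b)\ge c_1nV(b)$ and $t$ is arbitrary, $\alpha\le(1+o(1))\mu(b)$.

By (4.17) again, $\sum_kP(D_k)\ge\mu(b+d+2r)-o(nV(b))=(1-o(1))\mu(b)$. The $D_k$ are disjoint subsets of $A$ on which $\rho\ge1/\mu(b)$. Therefore

$$1-\delta=E\min(\rho,\mathbf I_A/\alpha)\ge\frac{\sum_kP(D_k)}{\max\{\mu(b),\alpha\}}\ge1-o(1).\qquad∎$$

## 5. Examples and discussion

We first verify the assumptions of Section 4 for standard models and compare the estimator with SISR. We then turn to implementation and to the literature.

### 5.1. Independent and Markov-dependent increments

**Example 1.** (*Weibull, log-normal and regularly varying tails.*) Let the $X_k$ be i.i.d. with mean zero, finite variance and $P(X_1>x)\sim e^{-\Psi(x)}$. Put $R(x)=\Psi(x)-2\log x$ for $x\ge x_0$, and $R(x)=R(x_0)$ for $x<x_0$. Condition (R) holds for large $x_0$ if $\liminf R(x)/\log x>0$ and eventually $0\le xR'(x)\le\gamma R(x)$. This covers the following cases:

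- Weibull tails, $\Psi(x)=x^\lambda$ with $0<\lambda<1$.
- Log-normal tails, $\Psi(x)=\frac12(\log x)^2+\log\log x+\frac12\log2\pi$.
- Regularly varying tails of index $\lambda>2$, for which Karamata's representation lets us choose $\Psi$ with $x\Psi'(x)\to\lambda$.

Under (R), $|R(b+z)-R(b)|\le|z|R(b)/b$ for $z>-b$. Hence $V(b+z)\sim V(b)$ when $z=o(b/R(b))$. Thus centering does not change the tail asymptotics, and the condition on $\mu$ in Corollary 2 holds.

For both $P(S_n\ge b)$ and $P(M_n\ge b)$, the estimator is therefore strongly efficient when $n=O(b^2/\Psi(b)^2)$. This is the range in which Corollary 4 of [8] uses order $n$ paths. The relative error vanishes when $n=o(b^2/\Psi(b)^2)$.

**Example 2.** (*Markov random walks.*) Let $\xi_k$ be the increments of a Markov random walk driven by a finite irreducible chain $J_k$, with finite variances and stationary mean zero. Suppose that $P(\xi_k>x\mid J_{k-1}=j)\sim c(j)V(x)$, where $c(j)>0$ and $V$ is as in Section 4. Let $\psi$ solve the Poisson equation

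$$\psi(j)-E[\psi(J_1)\mid J_0=j]=E(\xi_1\mid J_0=j).$$

Then $X_k=\xi_k+\psi(J_k)-\psi(J_{k-1})$ satisfies (4.1), (4.2) and the condition on $\mu$. The partial sums of the $\xi_k$ and of the $X_k$ differ by at most $2\max|\psi|$. After a bounded shift of $b$, the exceedance events of the Markov random walk satisfy the inclusions in (4.6) with $d=4\max|\psi|$. Theorem 3 and Corollary 2 therefore apply in their respective ranges.

**Example 3.** (*No tail regularity.*) Let the $X_k$ be i.i.d. with an arbitrary law, let $A=\{S_n\ge b\}$, and suppose that $\varrho=\min_{k\le n}P(S_k\ge0)>0$. Conditioning at the first passage time gives $P(M_n\ge x)\le P(S_n\ge x)/\varrho$ for all real $x$. If $M_n'$ is an independent copy of $M_n$, then $\max_kh_k\le P(M_n'\ge b-M_n\mid\mathcal F_n)$. Hence

$$E\max_kh_k\le P(M_n+M_n'\ge b)\le\varrho^{-2}P(S_{2n}\ge b).$$

By Theorem 1, any guide with bounded $\kappa$ gives strong efficiency, provided that $\varrho$ stays away from zero and $P(S_{2n}\ge b)=O(P(S_n\ge b))$.

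**Example 4.** (*The factor $n$ for SISR.*) Let $Y_1,\dots,Y_{n-1}$ be i.i.d. and uniform on $\{1,\kappa\}$, where $\kappa>1$. Let $A$ depend only on an independent variable $Y_n$. Take $g_0=\alpha EY_1$, $g_k=\alpha Y_k$ for $1\le k<n$, and $g_n=\mathbf I_A$. Then (1.1) holds.

The estimator $\hat\alpha_B$ of [8] is a constant times a product of $n-1$ independent averages. Each is an average of $m$ copies of $1/Y_1$ under the size-biased law of $Y_1$. Therefore

$$\frac{\operatorname{Var}(\hat\alpha_B)}{\alpha^2}=\Big(1+\frac{(\kappa-1)^2}{4\kappa m}\Big)^{n-1}-1,$$

and order $n$ paths are necessary. Here $N\le2$, so Theorem 1 gives $m\operatorname{Var}(\hat\alpha)\le32\kappa\alpha^2$ for every $n$.

### 5.2. Standard errors and implementation

The replications (2.3) are i.i.d., so their sample variance gives a standard error. Rounding a guide up to a power of 2 at most doubles $\kappa$. The guide (4.7) then takes at most $2+\log_2(1/\alpha)$ values. In that case $w_{k-1}$ is a finite linear combination of conditional tail probabilities of $X_k$, and $q_k$ is a finite mixture of laws obtained by restricting $X_k$ to intervals. This arithmetic is included in our unit of work. The density $\rho$ is evaluated once per complete path, and a replication produces at most $3\kappa\alpha/g_0$ complete paths on average.

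Unlike the SISR procedure of [8], ours draws from $p_k$ as well as from $q_k$, and its work is random and is bounded in expectation. We have not optimized the constants of Section 4, and we report no numerical experiments.

### 5.3. Related work and sources of the method

The theorem that we improve is Theorem 1 of [8]. The general variance bound of Cérou, Del Moral and Guyader [7] for particle systems is also linear in the horizon. Hypothesis (1.1) appears in the sampling algorithm of Sinclair and Jerrum [20], and it and its variants have recently been studied for guided generation by Rohatgi et al. [19], Zhu and Lu [23] and Golowich et al. [13]. For a guide with constant-factor error, the general guarantees in these papers need work at least quadratic in the horizon. Golowich et al. also prove a lower bound of order $\log n/\log\log n$ on the number of particles used by myopic samplers. Theorem 2 concerns estimation and allows arbitrary backtracking.

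Killing a particle when its importance falls below a level assigned at birth is the idea of RESTART [21]. Dean and Dupuis [10] and Buijsrogge, Dupuis and Snarski [6] analyzed such schemes on the logarithmic scale of large deviations. Our continuous tickets are those of Hairer and Weare [14], who proved that they never increase the variance of diffusion Monte Carlo. In these methods the offspring are copies of a move already made under $P$, so branching does not help to find a single unlikely jump. We instead draw the offspring from the tilted transition before the jump has occurred, a step that resembles the DXTRAN device of particle transport codes. Logarithmic factors in $1/\alpha$ are familiar from the theory of splitting. Lemmas 1–3 replace them by the number of scales $N$, for every guide satisfying (1.3).

Truncation of importance weights is due to Ionides [15], whose estimator is biased. The division into a dominant and a residual part goes back to Juneja [16] and is used in [8, 18]. Asmussen, Binswanger and Højgaard [1] observed that the asymptotic conditional law of a heavy-tailed walk can fail as an importance measure. Theorem 1(c) gives general conditions under which such a law, after the branching correction, yields vanishing relative error.

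For i.i.d. regularly varying increments, strong efficiency for $P(S_n\ge b)$ was obtained by Blanchet and Liu [3]. Vanishing relative error was obtained by Murthy, Juneja and Blanchet [18], including infinite-variance cases that Section 4 does not cover. Chen et al. [9] treat regularly varying events that need several jumps, and [2, 4] treat the all-time maximum for broader classes of tails. We know of no earlier proof of strong efficiency throughout the range (4.6) for dependent increments with Weibull or log-normal tails.
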